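# Superlinear convergence from inexact first-order steps for semialgebraic optimization with Kurdyka–Łojasiewicz exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Inexact splitting methods for nonconvex problems are known to converge linearly under error bound conditions. We show that for semialgebraic problems the same first-order information gives superlinear convergence. The objective is the sum of a function with Lipschitz gradient and a lower semicontinuous function on $\mathbb R^n$, and it is bounded below. The method combines proximal gradient steps, computed with any fixed relative error below one, with a new expansion step. Suppose that the iterates have a cluster point whose objective value is the limit of their values, and that the Kurdyka–Łojasiewicz inequality with exponent $1/2$ holds there. Then the iterates converge with R-order greater than one, and all but finitely many iterations take at most $2n+3$ steps. No second derivatives, local convexity, strict complementarity, isolated solution or known optimal value are needed. A second method stores only a few vectors. With exact steps, a twice differentiable smooth part and a known bound $\chi\ge1$ on the condition number, it has the asymptotic complexity $O(\sqrt\chi\log(2\chi)\log(1/\varepsilon))$.

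**Keywords** Nonconvex optimization · Relative error · Error bound · Semialgebraic function · Superlinear convergence · Acceleration

**Mathematics Subject Classification** 49J52 · 65K10 · 90C26

## 1 Introduction

The subject of this paper is the separable problem

$$\min_{p,q}\ f_0(p)+g_0(q)\quad\text{subject to}\quad Ap+Bq=b,\tag{1.1}$$

where $\nabla f_0$ is Lipschitz continuous, $g_0$ is proper and lower semicontinuous, and $\mathrm{Range}(B)\cup\{b\}\subseteq\mathrm{Range}(A)$. Neither function has to be convex. The range condition allows the constraint to be eliminated (Sect. 2). This leaves

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\tag{1.2}$$

with $f$ and $g$ of the same two types.

Bai, Zhang and Zhang [3] solve (1.1) by an ADMM whose subproblems are stopped by relative error tests. Each iteration ends with an expansion linesearch. They prove linear convergence under an error bound, separation of stationary values and local weak convexity. The expansion step is meant to speed up the method, but their rate does not benefit from it. The rate is linear, and the iteration count it gives grows with the square of the error bound constant. We ask how much an expansion step can provably gain when the relative errors stay fixed.

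Linear convergence is the standard conclusion under an error bound [16, 23], or under the Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ [2, 13]. The faster rates known to us need more.

- Newton-type linesearches for ADMM [22] and semismooth\* Newton methods [8] rely on second-order regularity conditions that isolate the solution.
- Proximal Newton methods allow nonisolated solutions [15, 25]. They use Hessians, a convex $g$ and relative errors that tend to zero.
- Local acceleration by momentum is known for sufficiently smooth objectives [12], and under partial smoothness with a nondegeneracy condition [14].

The closest work is the SuperPolyak method of Charisopoulos and Davis [5], which also solves linear equations collected from first-order data. It requires the optimal value, sharp growth and a semismoothness condition that is uniform along the solution set. For splitting methods it is applied to the norm of the fixed-point residual, whose subgradients involve derivatives of the iteration map.

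Our results rest on one observation. Near a stationary point $\bar x$ of a semialgebraic function, small subgradients $\xi\in\partial F(y)$ with $F(y)$ near $F(\bar x)$ satisfy

$$2\big(F(y)-F(\bar x)\big)\approx\langle\xi,\,y-\bar x\rangle\tag{1.3}$$

up to higher-order terms. This is Euler's identity for functions that are homogeneous of degree two. It is linear in the unknown pair $(\bar x,F(\bar x))$, and its accuracy does not depend on how well the subproblem that produced $y$ was solved. The contributions are as follows.

(a) *Superlinear convergence with a fixed relative error (Theorem 4.2).* Let $F$ be bounded below, with $g$ semialgebraic and $f$ semialgebraic or analytic. Let $\bar x$ be a cluster point of Algorithm 3.2 with $F(x^k)\to F(\bar x)$, at which the KL inequality holds with exponent $1/2$. Then accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ first-order steps, with constants that depend on the problem and the run. This KL inequality follows from the hypotheses used for the linear rate in [3].

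(b) *An accelerated linear rate with little storage (Theorem 5.1).* Assume also that the steps are exact and that $f$ is twice differentiable at $\bar x$. Given a bound $\chi$ on the condition number, a linesearch variant has an asymptotic rate of one halving of the objective gap per $O(\sqrt\chi\log(2\chi))$ steps. The proximal gradient method can need order $\chi$ steps.

(c) *No regularity assumptions for piecewise quadratic problems (Corollary 6.1).* For the test problems of [3], result (a) applies from every feasible starting point. One further expansion step, taken late enough, attains the limiting objective value or a lower one.

(d) *Some structure is necessary (Proposition 4.1).* Under the hypotheses of [3] alone, no deterministic first-order method is superlinear on all problems.

The rates are asymptotic, and we do not bound the number of steps before they set in. They therefore do not conflict with worst-case lower bounds under Polyak–Łojasiewicz conditions [17, 24], or with the hardness of computing KKT points of quadratic programs [7]. The theorems concern the new methods, not the iteration of [3]. They assume exact arithmetic and exact function values.

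Section 2 fixes notation, Sect. 3 states the main algorithm, and Sect. 4 analyzes it. Section 5 treats the linesearch variant, Sect. 6 the applications, and Sect. 7 concludes.

## 2 Notation and preliminaries

Throughout, $\nabla f$ is $L$-Lipschitz with $L>0$, $g$ is proper and lower semicontinuous, and $F$ is bounded below. We write $\|v\|_V^2=\langle v,Vv\rangle$. The regular and limiting subdifferentials are $\widehat\partial$ and $\partial$ [21, Definition 8.3], so $\partial F=\nabla f+\partial g$. A point $x$ is stationary if $0\in\partial F(x)$.

To pass from (1.1) to (1.2), let $A^\dagger$ be the pseudoinverse of $A$, and let the columns of $Z$ be an orthonormal basis of $\ker A$. The feasible points are $(p(x),q)$, where

$$x=(q,c),\qquad p(x)=A^\dagger(b-Bq)+Zc .$$

Set $f(x)=f_0(p(x))$ and $g(x)=g_0(q)$, and let $\lambda(x)=(A^\dagger)^{\mathsf T}\nabla f_0(p(x))$. Let $\mathcal L$ be the augmented Lagrangian of [3], with any penalty parameter. Since $\nabla f_0-A^{\mathsf T}\lambda=ZZ^{\mathsf T}\nabla f_0$ at $p(x)$,

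$$(\xi_q,\xi_c)\in\partial F(x)\ \Longrightarrow\ (Z\xi_c,\xi_q,0)\in\partial\mathcal L(p(x),q,\lambda(x)).\tag{2.1}$$

A function is called *piecewise quadratic* if it is the minimum of finitely many functions $h_l+\iota_{P_l}$. Here $h_l$ is a polynomial of degree at most two and $\iota_{P_l}$ is the indicator function of a closed convex polyhedron.

We use the following facts about globally subanalytic sets [6].

- They include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and they are closed under first-order definitions.
- A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- A bounded globally subanalytic function of $r>0$ is, for small $r$, a convergent power series in $r^{1/d}$ for some integer $d\ge1$.

## 3 Algorithm description

Fix a relative error $\sigma\in[0,1)$ and a parameter $\beta\ge L\max\{2,1/(1-\sigma)\}$. Define

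$$m(z,y)=f(z)+\langle\nabla f(z),y-z\rangle+\tfrac\beta2\|y-z\|^2+g(y).$$

A *step* with center $z\in\mathbb R^n$ and reference point $x\in\operatorname{dom}F$ finds any $y$ and $\eta\in\partial g(y)$ with

$$m(z,y)\le m(z,x),\qquad\|\nabla f(z)+\eta+\beta(y-z)\|\le\sigma\beta\|y-z\|.\tag{3.1}$$

It returns $y$ and $\xi=\nabla f(y)+\eta\in\partial F(y)$. The choice need not depend continuously on $z$. A step is *exact* if $y$ minimizes $m(z,\cdot)$ and the residual in (3.1) is zero. Exact steps exist because

$$F(y)+\tfrac\beta4\|y-z\|^2\le m(z,y)\le F(y)+\tfrac{3\beta}4\|y-z\|^2.\tag{3.2}$$

For (1.1), an exact step is an alternating sweep. It solves the nonsmooth subproblem of a linearized ADMM with multiplier $\lambda(z)$. It then projects a gradient step for $f_0$ onto the constraint.

Every step satisfies $\|\xi+\beta(y-z)\|\le(\sigma\beta+L)\|y-z\|\le\beta\|y-z\|$. Together with (3.1) and (3.2), this gives

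$$\langle\xi,y-z\rangle\le0,\qquad\|\xi\|\le2\beta\|y-z\|,\tag{3.3}$$

$$F(y)+\tfrac\beta4\|y-z\|^2\le F(x)+\tfrac{3\beta}4\|x-z\|^2.\tag{3.4}$$

A *basic step* from $x$ is a step with $z=x$. It satisfies

$$F(x)-F(y)\ge\tfrac\beta4\|y-x\|^2\ge\tfrac1{16\beta}\|\xi\|^2.\tag{3.5}$$

Let $\mathrm{Run}(x,\rho)$ be the point reached by taking successive basic steps from $x$ until one returns $\|\xi\|\le\rho$. By (3.5), every run with $\rho>0$ is finite.

The expansion step estimates both unknowns in (1.3). A vector $\theta=(w,s)\in\mathbb R^n\times\mathbb R$ stands for the guess that $\bar x=x+Rw$ and $F(\bar x)=F(x)-\beta R^2s$. Among the guesses that fit the data so far, we try the one that predicts the lowest value. This rule and the determinant argument in Lemma 4.4 come from linear bandits [1]. For convex quadratics, (1.3) also underlies the Polyak-type method of [9].

**Algorithm 3.1** The expansion step $\mathrm{Expand}(x,R,\delta)$, for $R>0$ and $\delta\in[0,1]$

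For $i=0,\dots,2n+1$:

1. Let $\mathcal E_i=\{\theta:\|\theta\|^2+\delta^{-2}\sum_{l<i}e_l(\theta)^2\le1\}$. For $\delta=0$ this means $\|\theta\|\le1$ and $e_l(\theta)=0$ for all $l<i$. If $\mathcal E_i$ is empty, leave the loop.
2. Let $\theta_i=(w_i,s_i)$ maximize $s$ over $\mathcal E_i$.
3. Take a step with center $z_i=x+Rw_i$ and reference point $x$. With its output $(y_i,\xi_i)$, define
$$e_i(w,s)=\frac{2(F(y_i)-F(x))-\langle\xi_i,\,y_i-x-Rw\rangle}{\beta R^2}+2s.$$

Return a point of least objective value among $x$ and the $y_i$.

For $\delta>0$ the set $\mathcal E_i$ is an ellipsoid, and rank-one updates give $\theta_i$ in $O(n^2)$ operations.

**Algorithm 3.2** An inexact first-order method with expansion steps

Choose $\tau\in[0,1/5)$ and $x^{\rm init}\in\operatorname{dom}F$. Set $j_0=1$, $\rho_0=1/2$ and $x^0=\mathrm{Run}(x^{\rm init},\rho_0)$. For $k=0,1,\dots$:

1. Set $\tau_k=\max\{\tau,1/j_k\}$, $R_k=j_k\rho_k$ and $y^k=\mathrm{Expand}(x^k,R_k,\rho_k^{5\tau_k})$.
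2. Take a basic step from $y^k$, with output $(\tilde x^k,\tilde\xi^k)$.
3. If $\|\tilde\xi^k\|\le\rho_k^{1+\tau_k}$, *accept*: set $x^{k+1}=\tilde x^k$, $\rho_{k+1}=\rho_k^{1+\tau_k}$ and $j_{k+1}=j_k$.
4. Otherwise *reject*: set $\rho_{k+1}=\rho_k^3$, $j_{k+1}=j_k+1$, $u^k=\mathrm{Run}(x^k,\rho_k^3)$ and
$$x^{k+1}=\begin{cases}\mathrm{Run}(\tilde x^k,\rho_k^3)&\text{if }F(\tilde x^k)<F(u^k)-\rho_k^5,\\ u^k&\text{otherwise.}\end{cases}$$

An accepted iteration takes at most $2n+3$ steps, whereas a rejected one may be long. The main task is to show that only finitely many rejections occur.

The return to $x^k$ in Step 4 is what handles nonisolated solutions. It forces the eventual limit to lie well inside the ball that has just been searched. We will show that late in the iteration such a search cannot fail.

## 4 Convergence analysis

The following two assumptions refer to a point $\bar x\in\operatorname{dom}F$.

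**Assumption 4.1** (KL inequality with exponent $1/2$) There are $\nu\in(0,\beta]$ and $\epsilon_0>0$ such that

$$F(y)-F(\bar x)\le\frac{\|\xi\|^2}{2\nu}\tag{4.1}$$

whenever $\xi\in\partial F(y)$, $\|y-\bar x\|<\epsilon_0$ and $F(y)<F(\bar x)+\epsilon_0$.

Requiring $\nu\le\beta$ loses nothing, since $\nu$ may be decreased. We call $\chi=\beta/\nu$ the condition number.

**Assumption 4.2** There are $\alpha\in(0,1]$ and $C_0\ge0$ such that

$$\big|2(F(y)-F(\bar x))-\langle\xi,y-\bar x\rangle\big|\le C_0\,r(y,\xi)^{2+\alpha}\tag{4.2}$$

whenever $\xi\in\partial F(y)$ and $r(y,\xi):=\|y-\bar x\|+\|\xi\|+|F(y)-F(\bar x)|$ is sufficiently small.

By the definition of $\partial F$, it suffices to check either assumption for regular subgradients.

**Remark 4.1** Assumption 4.3 of [3] implies our Assumption 4.1 at every stationary point $\bar x$, by a standard argument (cf. [13]). Let $(y,\xi)$ be as in Assumption 4.1, with $\epsilon_0$ and $\xi$ small. By (2.1), the error bound of [3], with constant $\kappa$, gives a stationary point $y^*$ with $\|y-y^*\|\le\kappa\|\xi\|$. Separation of stationary values gives $F(y^*)=F(\bar x)$. Weak convexity of $g_0$, with constant $\sigma_g$, then gives

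$$F(y)-F(\bar x)\le\langle\xi,y-y^*\rangle+(\sigma_g+\tfrac L2)\|y-y^*\|^2\le\big(\kappa+(\sigma_g+\tfrac L2)\kappa^2\big)\|\xi\|^2.$$

Subgradients that are not small are covered by decreasing $\epsilon_0$.

### 4.1 Technical preliminaries

We first show that Assumption 4.2 is automatic for semialgebraic problems. For functions with a semismooth gradient, estimates of this type are familiar from Newton methods [20]. The proof adapts the curve argument of Bolte, Daniilidis and Lewis [4].

**Lemma 4.1** *If $g$ is semialgebraic and $f$ is semialgebraic or real analytic, then Assumption 4.2 holds at every $\bar x\in\operatorname{dom}F$.*

*Proof* For $0<r<1$, let $\omega(r)$ be the supremum of the left side of (4.2) over all pairs with $\xi\in\widehat\partial F(y)$ and $r(y,\xi)\le r$. An empty supremum counts as zero. The function $\omega$ is finite, nondecreasing and globally subanalytic. If it vanishes somewhere, we are done.

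Otherwise, select a globally subanalytic curve $(y(r),\xi(r))$ of such pairs on which the left side of (4.2) is at least $\omega(r)/2$. Put $\psi(r)=F(y(r))-F(\bar x)$. The functions $y-\bar x$, $\xi$ and $\psi$ are $O(r)$ and have convergent fractional power series. Hence there are vectors $a,a'$ and $\alpha\in(0,1]$ with

$$y(r)-\bar x=ra+O(r^{1+\alpha}),\qquad\dot y(r)=a+O(r^\alpha),\qquad\xi(r)=ra'+O(r^{1+\alpha}).$$

Since $\xi(r)$ is a regular subgradient,
$$\psi(r+h)-\psi(r)\ge h\langle\xi(r),\dot y(r)\rangle+o(|h|)$$
for both signs of $h$. Thus $\dot\psi=\langle\xi,\dot y\rangle$ for small $r$. Integration gives $2\psi(r)=r^2\langle a,a'\rangle+O(r^{2+\alpha})$. The product $\langle\xi(r),y(r)-\bar x\rangle$ has the same expansion, so $\omega(r)=O(r^{2+\alpha})$. □

**Lemma 4.2** *Let $g$ be piecewise quadratic and $\bar x\in\operatorname{dom}F$.*

*(i) If $f$ is quadratic, Assumption 4.2 holds with $C_0=0$. Moreover, for every $F^*\in\mathbb R$ there are $\nu,\epsilon_0>0$ such that $F(y)-F^*\le\|\xi\|^2/(2\nu)$ whenever $\xi\in\partial F(y)$ and $F(y)<F^*+\epsilon_0$.*

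*(ii) If $f$ has a Lipschitz Hessian near $\bar x$, Assumption 4.2 holds with $\alpha=1$.*

The KL property in (i) is essentially known [13]. We include it because the same computation gives both claims.

*Proof* (i) Write $F=\min_l(h_l+\iota_{P_l})$. For a face $\Phi$ of $P_l$, let $N_\Phi$ be the normal cone to $P_l$ on the relative interior of $\Phi$. Consider the finitely many polyhedra

$$S=\{(y,\xi):y\in\Phi,\ \xi-\nabla h_l(y)\in N_\Phi\}.$$

A regular subgradient of $F$ at $y$ is also one for each piece that attains the minimum at $y$. So every pair with $\xi\in\widehat\partial F(y)$ lies in some $S$ with $h_l(y)=F(y)$. Since $N_\Phi$ is orthogonal to $\Phi-\Phi$, any two points of $S$ satisfy

$$h_l(y)-h_l(y')=\tfrac12\langle\xi+\xi',\,y-y'\rangle.\tag{4.3}$$

If $r(y,\xi)$ is small enough, finiteness and closedness force $(\bar x,0)\in S$ and $h_l(\bar x)=F(\bar x)$. Then (4.3) is (4.2) with $C_0=0$.

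For the second claim, treat each $S$ separately. If $S$ contains no point $(y',0)$, its projection onto $\xi$ is closed and misses zero. The claim then holds on $S$ for small $\epsilon_0$.

Otherwise, (4.3) shows that $h_l(y')$ has the same value $v_S$ at all $(y',0)\in S$. By Hoffman's bound [11], each $(y,\xi)\in S$ has such a point with $\|y-y'\|\le C\|\xi\|$. Hence $|h_l(y)-v_S|\le C\|\xi\|^2$. This proves the claim if $v_S\le F^*$. If $v_S>F^*$, take $\epsilon_0\le(v_S-F^*)/2$. Then $F(y)-F^*<\epsilon_0\le v_S-F(y)\le C\|\xi\|^2$.

(ii) Part (i) did not use a lower bound on $F$. Apply it with $f$ replaced by its second-order Taylor polynomial at $\bar x$. The remainder is $O(\|y-\bar x\|^3)$ and its gradient is $O(\|y-\bar x\|^2)$, which gives (4.2) with $\alpha=1$. □

The next lemma is the usual finite-length estimate [2], with explicit constants.

**Lemma 4.3** *Under Assumption 4.1 there is $\epsilon_1>0$ with the following property. Let $u_1,\dots,u_N$ be obtained from $u_0$ by successive basic steps, and put $E_i=F(u_i)-F(\bar x)$. Suppose $\|u_0-\bar x\|\le\epsilon_1$, $E_0\le\epsilon_1$ and $E_N\ge0$. Then (4.1) applies at every $u_i$, and*

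$$E_{i+1}\le\Big(1-\frac1{9\chi}\Big)E_i,\qquad\sum_{i<N}\|u_{i+1}-u_i\|\le12\sqrt{E_0/\nu}.$$

*Proof* Choose $\epsilon_1$ with $\epsilon_1+14\sqrt{\epsilon_1/\nu}<\epsilon_0$. We show by induction that each step satisfies

$$\|u_{i+1}-u_i\|\le12\big(\sqrt{E_i}-\sqrt{E_{i+1}}\big)/\sqrt\nu.$$

Suppose this holds for the earlier steps. By (3.5), the current step has length at most $2\sqrt{E_0/\beta}$, so (4.1) applies at $u_{i+1}$. With (3.5) it gives $E_{i+1}\le8\chi(E_i-E_{i+1})$. Thus $E_i\le9\chi(E_i-E_{i+1})$, which is the first claim.

If $E_i=0$, the step has length zero. Otherwise

$$\|u_{i+1}-u_i\|\le\frac2{\sqrt\beta}\sqrt{E_i-E_{i+1}}\le\frac{6}{\sqrt\nu}\,\frac{E_i-E_{i+1}}{\sqrt{E_i}}\le\frac{12}{\sqrt\nu}\big(\sqrt{E_i}-\sqrt{E_{i+1}}\big).$$

Summing gives the second claim. □

We now estimate the effect of one expansion step.

**Lemma 4.4** *Let Assumption 4.2 hold, and put $C_1=2\sqrt{n+1}\,C_0(4+7\beta)^3/\beta$. The following is true for all sufficiently small $R>0$. If*

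$$\|x-\bar x\|\le R/2,\qquad0\le F(x)-F(\bar x)\le\beta R^2/2,\qquad C_1R^\alpha\le\delta\le1,\tag{4.4}$$

*then $y=\mathrm{Expand}(x,R,\delta)$ satisfies*

$$F(y)-F(\bar x)\le3\beta R^2\sqrt\delta.$$

*Proof* Put $\gamma_i=(F(y_i)-F(\bar x))/(\beta R^2)$. We may assume that $\gamma_i>0$ for every step taken. The correct guess is

$$\theta^*=(w^*,s^*)=\Big(\frac{\bar x-x}R,\ \frac{F(x)-F(\bar x)}{\beta R^2}\Big),\qquad\|\theta^*\|^2\le\tfrac12.$$

Since $\|z_i-x\|\le R$, inequalities (3.3) and (3.4) give

$$\|y_i-z_i\|^2\le5R^2,\qquad\|\xi_i\|^2\le20\beta^2R^2,\qquad\|y_i-\bar x\|\le4R,\qquad\gamma_i\le2.\tag{4.5}$$

So $r(y_i,\xi_i)\le(4+7\beta)R$ for $R\le1$. The number $\beta R^2|e_i(\theta^*)|$ is the left side of (4.2) at $(y_i,\xi_i)$. Therefore

$$|e_i(\theta^*)|\le\frac{\delta}{2\sqrt{n+1}}.\tag{4.6}$$

There are at most $N:=2n+2$ steps, so $\theta^*\in\mathcal E_i$ for every $i$. Hence all $N$ steps are taken, and $s_i\ge s^*$. Using $\langle\xi_i,y_i-z_i\rangle\le0$, we obtain

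$$e_i(\theta_i)\ge2\gamma_i>0.\tag{4.7}$$

*Case 1: $\delta=0$.* Both $\theta_i$ and $\theta^*$ lie in the affine space $\{e_0=\dots=e_{i-1}=0\}$, and $e_i(\theta_i)>0=e_i(\theta^*)$. Each new equation therefore lowers the dimension of this nonempty space. That can happen at most $n+1<N$ times, a contradiction. So some $\gamma_i$ is nonpositive.

*Case 2: $\delta>0$.* The gradient $a_i=(\xi_i/(\beta R),2)$ of $e_i$ satisfies $\|a_i\|^2\le24$. Put

$$V_i=I+\delta^{-2}\sum_{l<i}a_la_l^{\mathsf T}.$$

The quadratic that defines $\mathcal E_i$ equals $\|\theta-c_i\|_{V_i}^2$ plus a nonnegative constant, where $c_i$ is its minimizer. Thus $\|\theta_i-\theta^*\|_{V_i}\le2$. By (4.6), (4.7) and the Cauchy–Schwarz inequality,

$$2\gamma_i\le e_i(\theta^*)+\langle a_i,\theta_i-\theta^*\rangle\le\tfrac\delta2+2\|a_i\|_{V_i^{-1}}.$$

The determinant formula for rank-one updates and the arithmetic–geometric mean inequality give

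$$\prod_{i<N}\Big(1+\delta^{-2}\|a_i\|_{V_i^{-1}}^2\Big)=\det V_N\le\Big(\frac{\operatorname{tr}V_N}{n+1}\Big)^{n+1}\le\Big(1+\frac{48}{\delta^2}\Big)^{n+1}\le\Big(\frac7\delta\Big)^N.$$

So some $i$ has $\|a_i\|^2_{V_i^{-1}}\le7\delta$. For this index, $\gamma_i\le\delta/4+\sqrt{7\delta}\le3\sqrt\delta$. □

### 4.2 Global convergence

Each iterate $x^k$ is the output of a basic step. Let $\xi^k\in\partial F(x^k)$ be the subgradient returned with it. Induction on the update rules gives

$$\|\xi^k\|\le\rho_k\le2^{-3^{j_k-1}},\qquad R_{k+1}\le R_k/2.\tag{4.8}$$

For the last inequality, use $\rho_k^{\tau_k}\le\rho_k^{1/j_k}\le1/2$ after an acceptance and $(j_k+1)\rho_k^3\le j_k\rho_k/2$ after a rejection. The values $F(x^k)$ are nonincreasing. Let $F^*$ be their limit.

**Theorem 4.1** *Let $\bar x$ be a cluster point of the sequence generated by Algorithm 3.2.*

*(i) If $F(\bar x)=F^*$, then $\bar x$ is stationary. The equality holds if $g$ is continuous on its domain or if all steps are exact.*

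*(ii) If $F(\bar x)=F^*$ and Assumption 4.1 holds at $\bar x$, then $\|x^k-\bar x\|=O(R_k)$. Moreover, every rejected iteration with sufficiently large $k$ satisfies*

$$\|x^{k+1}-x^k\|\le9\rho_k/\nu,\qquad F(\tilde x^k)\ge F^*-\rho_k^5.\tag{4.9}$$

*Proof* (i) Stationarity follows from $\xi^k\to0$ and the closedness of $\partial F$ along sequences whose values converge to $F(\bar x)$. Lower semicontinuity gives $F(\bar x)\le F^*$, with equality if $g$ is continuous on its domain.

If the steps are exact, let $z^k$ be the center that produced $x^k$. Then $\|\xi^k\|\ge(\beta-L)\|x^k-z^k\|$, so $x^k-z^k\to0$. By (3.2),
$$F(x^k)\le m(z^k,\bar x)\le F(\bar x)+\tfrac{3\beta}4\|\bar x-z^k\|^2.$$
Passing to a subsequence gives $F^*\le F(\bar x)$.

(ii) Let $k$ be large and $\|x^k-\bar x\|\le\epsilon_1$. By (4.1),

$$0\le F(x^k)-F^*\le\rho_k^2/(2\nu).\tag{4.10}$$

Suppose iteration $k$ is accepted. Then $F(y^k)\ge F(x^{k+1})\ge F^*$. From (3.4), (3.5) and (4.10) we get $\|y^k-x^k\|=O(R_k)$ and $\|x^{k+1}-y^k\|=O(\rho_k)$.

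Suppose it is rejected. Since $F(u^k)\ge F(x^{k+1})\ge F^*$, Lemma 4.3 applies to the run from $x^k$. It gives $\|u^k-x^k\|\le9\rho_k/\nu$ and

$$F(u^k)-F^*\le\rho_k^6/(2\nu)\le\rho_k^5.$$

The first alternative in Step 4 would now give $F(x^{k+1})\le F(\tilde x^k)<F^*$, which is impossible. So $x^{k+1}=u^k$, and (4.9) holds.

In both cases

$$\|x^{k+1}-x^k\|\le CR_k,\tag{4.11}$$

with $C$ independent of $k$. Choose a large $k$ with $\|x^k-\bar x\|+2CR_k\le\epsilon_1$. By (4.8) and induction, all later iterates stay within $\epsilon_1$ of $\bar x$ and satisfy (4.11). The sequence therefore converges to $\bar x$, and $\|x^k-\bar x\|\le2CR_k$ for all large $k$. □

### 4.3 Superlinear convergence rate

**Theorem 4.2** *Let $\bar x$ be a cluster point of Algorithm 3.2 with $F(\bar x)=F^*$. Suppose that Assumptions 4.1 and 4.2 hold at $\bar x$ and that $\tau<\alpha/5$. Then only finitely many iterations are rejected.*

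*Consequently there is $\bar\tau>0$, with $\bar\tau\ge\tau$, such that for all large $k$ the $k$-th iteration takes at most $2n+3$ steps and*

$$\rho_{k+1}=\rho_k^{1+\bar\tau},\qquad\|x^k-\bar x\|+\|\xi^k\|+\sqrt{F(x^k)-F^*}=O(\rho_k).$$

*As $\varepsilon\to0$, the number of steps needed to bring this sum below $\varepsilon$ is at most*

$$\frac{2n+3}{\log(1+\bar\tau)}\log\log\frac1\varepsilon+O(1).$$

*Proof* Suppose infinitely many iterations are rejected, so that $j_k\to\infty$ and $\tau_k\to\tau$. Let $k\to\infty$ along these iterations.

By Theorem 4.1(ii),

$$\|x^k-\bar x\|\le\|x^k-x^{k+1}\|+\|x^{k+1}-\bar x\|\le9\rho_k/\nu+O\big((j_k+1)\rho_k^3\big)=O(\rho_k).$$

Since $R_k=j_k\rho_k$, this bound and (4.10) give the first two conditions in (4.4) for large $k$. By (4.8), $j_k\le\log_2(1/\rho_k)$. As $5\tau_k\to5\tau<\alpha$, the third condition $C_1R_k^\alpha\le\rho_k^{5\tau_k}$ also holds for large $k$. Lemma 4.4 yields

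$$F(y^k)-F^*\le3\beta j_k^2\rho_k^{2+5\tau_k/2}.$$

Apply (3.5) to the basic step from $y^k$ and use (4.9):

$$\|\tilde\xi^k\|^2\le16\beta\big(F(y^k)-F(\tilde x^k)\big)\le\rho_k^{2+2\tau_k}\cdot16\beta\Big(3\beta j_k^2\rho_k^{\tau_k/2}+\rho_k^{3-2\tau_k}\Big).$$

The last bracket tends to zero, because $\tau_k\le1$ and

$$j_k^2\rho_k^{\tau_k/2}\le j_k^2\,2^{-3^{j_k-1}/(2j_k)}.$$

Hence iteration $k$ passes the test in Step 3, a contradiction.

So $j_k$ is eventually a constant $\bar j$. The remaining claims hold with $\bar\tau=\max\{\tau,1/\bar j\}$, by (4.8), (4.10) and Theorem 4.1(ii). □

The choice $\tau=0$ is always allowed. With it, the method needs no knowledge of $\nu$, $\alpha$ or $F^*$, and Lemma 4.1 gives result (a) of the introduction. If $\alpha=1$, as in Lemma 4.2(ii), any prescribed order below $6/5$ is obtained, whatever the dimension.

Assumption 4.2 cannot simply be dropped. We show this by a resisting-oracle argument in the style of [18].

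**Proposition 4.1** *There is $c_*>0$ with the following property. Let $n=1$ and $g=0$. Consider any deterministic method that sees $f$ only through $f$ and $f'$ at adaptively chosen points $u_1,u_2,\dots$. Then there is a $1$-strongly convex $f$ with $3$-Lipschitz derivative whose minimizer $\bar x$ satisfies $|u_k-\bar x|\ge c_*^k$ for all $k$.*

*Proof* Fix $\psi\in C^2$ supported in $(-1,1)$, with $|\psi''|\le1$ and $\psi(u)=cu$ on $[-\frac12,\frac12]$, for some $c\in(0,\frac12)$. Put $c_*=c/4$, $r_k=c_*^k$, $f_{[0]}(u)=u^2$ and $x_0=0$.

Suppose $f_{[k]}$ equals $(u-x_k)^2$ plus a constant on $I_k=(x_k-r_k,x_k+r_k)$. Given the next query $u_{k+1}$, define

$$f_{[k+1]}(u)=f_{[k]}(u)\pm r_k^2\,\psi\big((u-x_k)/r_k\big),\qquad x_{k+1}=x_k\mp2r_{k+1}.$$

Choose the sign so that $|u_{k+1}-x_{k+1}|\ge2r_{k+1}$, and answer the query using $f_{[k+1]}$. The interval $I_{k+1}$ lies in the middle half of $I_k$, so the construction continues. Also $1\le f_{[k+1]}''\le3$.

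The functions $f_{[k]}$ converge uniformly to a function $f$ of the required class, which equals $f_{[k]}$ outside $I_k$. Since $u_k$ is at distance at least $r_k$ from $I_k$, all answers are correct for $f$. Its minimizer $\bar x=\lim x_k$ lies in the closure of every $I_k$. □

## 5 An expansion linesearch with an accelerated rate

Algorithm 3.1 stores a matrix of order $n+1$. This section replaces it by one-dimensional searches. The scheme adapts the linesearch coupling used for star-convex functions in [10, 19], with (4.2) supplying the star-convexity inequality.

All steps are now exact. Fix a minimizer $P(z)$ of $m(z,\cdot)$ for each $z$, and put $\varphi(z)=m(z,P(z))$. Note that $\varphi\le F$. Fix an integer $T\ge2$ and set $J=\lceil\log_2(30T^3)\rceil$.

Define a map $\mathcal A$ as follows. Given $x$, set $x_0=v_0=x$. For $t=1,\dots,T$:

1. If $\varphi(v_{t-1})\le F(x_{t-1})$, set $z_t=v_{t-1}$. Otherwise bisect the segment from $x_{t-1}$ to $v_{t-1}$ a total of $J$ times. Keep $\varphi\le F(x_{t-1})$ at the end nearer to $x_{t-1}$, and $\varphi>F(x_{t-1})$ at the other end. Let $z_t$ be the final nearer end.
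2. Set $x_t=P(z_t)$, with subgradient $\xi_t$. Set $v_t=v_{t-1}-a_t\xi_t$, where $a_t=t/(8\beta)$.

Put $\mathcal A(x)=x_T$. One evaluation takes at most $T(J+2)$ steps, and $x_1=P(x)$.

**Algorithm 5.1** A restarted method with expansion linesearch

Choose $x^1\in\operatorname{dom}F$. For $k=1,2,\dots$:

1. Compute $x'=\mathcal A(x^k)$ and $x''=\mathcal A(x')$. Put $d'=F(x^k)-F(x')$ and $d''=F(x')-F(x'')$.
2. If $d''\le d'/2$, *accept*: set $x^{k+1}=x'$.
3. Otherwise *reject*: take $k$ basic steps from $x^k$, ending at $u$. Set $x^{k+1}=x''$ if $F(x'')<F(u)-d''/2$, and $x^{k+1}=u$ if not.

We first record some bounds for one evaluation of $\mathcal A$. Since $\varphi(z_t)\le F(x_{t-1})$ and the step is exact,

$$F(x_{t-1})-F(x_t)\ge\tfrac\beta4\|x_t-z_t\|^2\ge\frac{\|\xi_t\|^2}{16\beta},\qquad\langle\xi_t,x_t-z_t\rangle\le-\tfrac\beta2\|x_t-z_t\|^2\le-\frac{\|\xi_t\|^2}{8\beta}.\tag{5.1}$$

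Put $D=F(x)-F(\mathcal A(x))$ and $S=2\sqrt{TD/\beta}$. By (5.1), $\sum_t\|x_t-z_t\|\le S$. By (3.3), $\|v_t-x\|\le TS/4$. Each $z_t$ lies between $x_{t-1}$ and $v_{t-1}$, so induction gives $\|x_t-x\|\le TS/4+S$. Hence

$$\max\{\|x_t-x\|^2,\ \|v_t-x\|^2,\ \|v_t-x_t\|^2\}\le T^2S^2=4T^3D/\beta.\tag{5.2}$$

**Lemma 5.1** *Let Assumptions 4.1 and 4.2 hold at $\bar x$, let $\nabla f$ be differentiable at $\bar x$, and fix $T\ge80\sqrt\chi$. Suppose $E=F(x)-F(\bar x)$ is positive and sufficiently small, $\|x-\bar x\|^2\le150E/\nu$, and $F(\mathcal A(x))\ge F(\bar x)$. Then $F(\mathcal A(x))-F(\bar x)\le E/5$.*

*Proof* We have $D\le E$. By (5.1) and (5.2), the points $x_t$, $v_t$ and the segments between them lie within $O(\sqrt E)$ of $\bar x$, and $\xi_t=O(\sqrt E)$. The terms $o(\cdot)$ below refer to $E\to0$ with $T$ fixed, and they are uniform in $x$.

Let $M=\beta I-\nabla^2f(\bar x)$, so that $0\prec M\preceq\frac{3\beta}2I$. For $z$ in the region just described, Taylor's formula gives

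$$m(z,x_t)=F(x_t)+\tfrac12\|z-x_t\|_M^2+o(E),\qquad\xi_t=M(z_t-x_t)+o(\sqrt E).$$

Suppose bisection is used at index $t$, and put $d=v_{t-1}-x_{t-1}$. The final farther end is $z^+=z_t+2^{-J}d$. Therefore

$$0<\varphi(z^+)-\varphi(z_t)\le m(z^+,x_t)-m(z_t,x_t)\le2^{-J}\langle\xi_t,d\rangle+\tfrac{3\beta}44^{-J}\|d\|^2+o(E).$$

By (5.2) and the choice of $J$, this gives $-\langle\xi_t,d\rangle\le E/10+o(E)$. The vector $v_{t-1}-z_t$ is a multiple of $d$ with coefficient in $[0,1]$. Hence

$$\langle\xi_t,z_t-v_{t-1}\rangle\le E/10+o(E).\tag{5.3}$$

This also holds when $z_t=v_{t-1}$.

Let $A_t=a_1+\dots+a_t=t(t+1)/(16\beta)$ and

$$\Psi_t=2A_t\big(F(x_t)-F(\bar x)\big)+\tfrac12\|v_t-\bar x\|^2.$$

By (4.2), $2(F(x_t)-F(\bar x))=\langle\xi_t,x_t-\bar x\rangle+o(E)$. Using this and then (5.1) and (5.3), we get

$$\begin{aligned}\Psi_t-\Psi_{t-1}&=2A_{t-1}\big(F(x_t)-F(x_{t-1})\big)+a_t\langle\xi_t,x_t-v_{t-1}\rangle+\tfrac12a_t^2\|\xi_t\|^2+o(E)\\&\le\Big(\frac{a_t^2}2-\frac{A_t}{8\beta}\Big)\|\xi_t\|^2+\frac{a_tE}{10}+o(E).\end{aligned}$$

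The coefficient of $\|\xi_t\|^2$ is negative. Summing over $t$ and dividing by $2A_T$ gives

$$F(x_T)-F(\bar x)\le\frac{4\beta\|x-\bar x\|^2}{T^2}+\frac E{20}+o(E)\le\Big(\frac{600}{6400}+\frac1{20}+o(1)\Big)E\le\frac E5.\qquad\square$$

**Theorem 5.1** *Let $\bar x$ be a cluster point of Algorithm 5.1. Then $\bar x$ is stationary. Suppose that Assumptions 4.1 and 4.2 hold at $\bar x$, that $\nabla f$ is differentiable at $\bar x$, and that $T\ge80\sqrt\chi$. Then only finitely many iterations are rejected, and*

$$F(x^k)-F(\bar x)=O(2^{-k}),\qquad\|x^k-\bar x\|=O(2^{-k/2}).$$

*For $T=\lceil80\sqrt\chi\rceil$, an objective gap of $\varepsilon$ is reached within $c\sqrt\chi\log(2\chi)\log(1/\varepsilon)+O(1)$ steps as $\varepsilon\to0$, where $c$ is an absolute constant.*

*Proof* In every case $F(x^{k+1})\le F(P(x^k))\le F(x^k)$. Let $F^*$ be the limit of these values. By (3.2), $F(P(x^k))\le F(\bar x)+\frac{3\beta}4\|x^k-\bar x\|^2$. Together with lower semicontinuity, this gives $F^*=F(\bar x)$. By (3.5), both $P(x^k)-x^k$ and the subgradient returned with $P(x^k)$ tend to zero. So $\bar x$ is stationary.

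Put $E_k=F(x^k)-F^*$ and $\vartheta=1-1/(9\chi)$. Let $k$ be large and $\|x^k-\bar x\|\le\epsilon_1$. The point $P(x^k)$, and the point $u$ if it is computed, have values at least $F^*$. So Lemma 4.3 and (5.2) give

$$E_{k+1}\le\vartheta E_k,\qquad\|x^{k+1}-x^k\|\le C\sqrt{E_k}.$$

As in Theorem 4.1(ii), it follows that $x^k\to\bar x$ and $\|x^k-\bar x\|=O(\sqrt{E_k})$.

If $E_k=0$, then $P(x^k)=x^k$ and $\mathcal A(x^k)=x^k$, so the iteration is accepted. Now consider a rejected iteration with large $k$. Then $E_k>0$, and Lemma 4.3 gives

$$F(u)-F^*\le\vartheta^kE_k,\qquad d''>d'/2\ge E_k/(18\chi).$$

Thus $F(u)-d''/2<F^*$, and the choice $x^{k+1}=x''$ is impossible. So $x^{k+1}=u$ and $F(x'')\ge F^*-d''/2$. The latter inequality means that

$$E':=F(x')-F^*\ge d''/2>0.$$

By Lemma 4.3 again,

$$\|x^k-\bar x\|\le\|x^k-u\|+\|u-\bar x\|\le12\sqrt{E_k/\nu}+O\big(\sqrt{\vartheta^kE_k}\big).$$

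Hence $\|x^k-\bar x\|^2\le150E_k/\nu$ for large $k$, and Lemma 5.1 gives $E'\le E_k/5$. But then

$$d''\le2E'\le\tfrac25E_k\le\tfrac12(E_k-E')=\tfrac12d',$$

which contradicts the rejection.

After the last rejection, the number $d''$ of one iteration is the number $d'$ of the next. The decreases $F(x^k)-F(x^{k+1})$ therefore at least halve in each iteration, and summing them gives $E_k=O(2^{-k})$. Each of these iterations takes at most $2T(J+2)$ steps. □

In terms of the error bound constant $\kappa$ of [3], Remark 4.1 gives $\chi=O(\kappa^2)$ for large $\kappa$, with the other constants fixed. The factor multiplying $\log(1/\varepsilon)$ is then $O(\kappa\log\kappa)$. The analysis in [3] gives $O(\kappa^2)$.

## 6 The SCAD penalty and nonconvex quadratic programming

The first test problem of [3] is least squares with the SCAD penalty. The second, for the orthogonal constraint matrices used there, is the minimization of an indefinite quadratic over a polytope. In both, $f$ is quadratic, $g$ is piecewise quadratic and continuous on its domain, and $F$ is bounded below. With exact steps, the next result also covers $\ell_0$ penalties and cardinality constraints.

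**Corollary 6.1** *Let $f$ be quadratic, $g$ piecewise quadratic and $F$ bounded below. Suppose that $g$ is continuous on its domain or that the steps are exact. Then the following hold for every $x^{\rm init}\in\operatorname{dom}F$ and every $\tau\in[0,1/5)$.*

*(i) Algorithm 3.2 converges to a stationary point $\bar x$, and the conclusions of Theorem 4.2 hold.*

*(ii) For all large $k$, the point $y=\mathrm{Expand}(x^k,\sqrt{\rho_k},0)$ satisfies $F(y)\le F(\bar x)$. If $\bar x$ is a local minimizer, then either $y$ is an exact local minimizer or $F(y)<F(\bar x)$.*

*Proof* (i) Apply Lemma 4.2(i) with $F^*=\lim F(x^k)$. It gives (4.1), with $F^*$ in place of $F(\bar x)$ and no restriction on the location of $y$. The proofs of Lemma 4.3 and (4.11) used closeness to $\bar x$ only to apply (4.1). So (4.11) holds for all large $k$, and by (4.8) the sequence converges to some $\bar x$.

Theorem 4.1(i) shows that $F(\bar x)=F^*$ and that $\bar x$ is stationary. Lemma 4.2(i) gives both assumptions at $\bar x$, with $\alpha=1$ and $C_0=0$. Theorem 4.2 therefore applies.

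(ii) We have $\|x^k-\bar x\|=O(\rho_k)$, $F(x^k)-F(\bar x)=O(\rho_k^2)$ and $C_1=0$. So (4.4) holds for large $k$ with $R=\sqrt{\rho_k}$ and $\delta=0$. Lemma 4.4 gives $F(y)\le F(\bar x)$.

If equality holds, the derivation of (4.5) gives $\|y-\bar x\|\le4\sqrt{\rho_k}$. When $\bar x$ is a local minimizer and $k$ is large, $y$ then lies in an open set on which $F\ge F(\bar x)$. So $y$ is a local minimizer too. □

## 7 Conclusion

For semialgebraic problems, the assumptions under which inexact splitting is known to converge linearly already permit superlinear convergence. The additional information comes from pairing each subgradient with its function value, and it is unaffected by a fixed relative error in the subproblems. With exact steps, a twice differentiable smooth part and a known bound on the condition number, the same identity gives an accelerated linear rate using linesearches only.

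Three questions remain open here: whether Algorithm 3.1 has a superlinear limited-memory form, whether the factor $\log(2\chi)$ in Theorem 5.1 can be removed, and what holds for KL exponents above $1/2$. The methods have not been tested numerically.
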